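# Sharp Computational Limits on Provable Detection of Subgroup Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

An audit that searches over intersectional subgroups needs a threshold above which a subgroup's score counts as evidence of bias. Ravishankar et al. (2023) base their detection guarantees for Bias Scan on a threshold of about $0.202M$, where $M$ is the number of covariate profiles. This threshold ignores the rectangular structure of the subgroups, and it can exceed the exact critical value by a very large factor. We show that its constant is nevertheless optimal for efficient auditors. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every valid threshold computable in polynomial time exceeds $(0.202-\varepsilon)M$ on some test sets whose exact critical value is at most $M^\varepsilon$. When the number $Q$ of binary attributes is a small power of $M$, the corresponding barrier is $Q\log 2$, against an exact value of at most $Q^\varepsilon$. Both constants are attained. We also prove that it is NP-hard, under randomized reductions, to decide whether conjunctions shatter almost all of $M$ given points or at most $M^\varepsilon$ of them.

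## 1 Introduction

Bias in training data can leave a model accurate on average but miscalibrated on a subgroup defined by several attributes. Bias Scan (Zhang and Neill 2016) looks for such a subgroup by maximizing a log-likelihood ratio score over rectangles. Since it examines many rectangles, the maximum score $F^*$ can be large even for a correct model. A guarantee of detection must therefore begin with a bound on $F^*$ under the null hypothesis.

Ravishankar et al. (2023) compute the score that differential sampling bias produces in the affected subgroup. They declare the bias provably detectable once this score passes
$$h(\alpha)=\kappa M+0.523\,\Phi^{-1}(1-\alpha)\sqrt M,\qquad \kappa\approx0.202. \tag{1}$$
They derive (1) by allowing every set of profiles as a subgroup. This loses nothing when all sets are rectangles, but often very few are. The obvious way to strengthen their guarantees is to inspect the covariates and compute a threshold suited to the rectangles that are actually present.

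Our **problem setup** allows any efficient method of doing so. An algorithm reads the whole test set and reports a threshold. It may count rectangles, solve relaxations or run simulations. We require only that $F^*$ exceed the reported threshold with null probability at most $\alpha$. We then ask how low a threshold it can guarantee on test sets whose exact critical value is very small. Our **contributions** are the following.

1. We show that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient method improves the constant $\kappa$ on all test sets with exact critical value at most $M^\varepsilon$. This holds when all profiles are equally frequent, and it also holds when $Q\le M$.
2. We show that with far fewer attributes than profiles, the optimal efficient threshold is $(\log2+o(1))Q$, which is the value given by a union bound.
3. We prove both matching upper bounds for the class of test sets used in the lower bounds.
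4. We prove a hardness gap of $(1-o(1))M$ versus $M^\varepsilon$ for the VC dimension of conjunctions on $M$ given points. It follows that their empirical Rademacher complexity is hard to distinguish between nearly $1$ and nearly $0$.

## 2 Related Work

**Thresholds for subset scans:** The best unconstrained subset can be found efficiently (Neill 2012). McFowland, Somanchi, and Neill (2018) give error guarantees for a related scan for treatment effects. The constant $\kappa$ and the idea behind our Theorem 1(a) come from this line of work and from Ravishankar et al. (2023). These papers do not ask whether a better threshold can be computed.

**Hardness of auditing and learning:** Kearns et al. (2018) relate subgroup auditing to weak agnostic learning. Feldman et al. (2009) prove optimal hardness of fitting conjunctions to adversarial labels. Calibrating an audit is a different problem, because the labels are pure noise and cannot encode a hard instance. Daniely and Shalev-Shwartz (2016) treat random labels under an average-case assumption. Bandeira, Kunisky, and Wein (2020) give evidence that a simple relaxation is the best efficient certificate in a random matrix problem. Our conclusion resembles theirs, but rests on a worst-case assumption.

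**Hardness of complexity measures:** VC dimension is hard to approximate for classes given by circuits (Mossel and Umans 2002) or by explicit lists (Manurangsi 2023). Manurangsi (2026) studies the threshold dimension of intersection closures. The closest result to our Theorem 2 is the $n^{1-\varepsilon}$ inapproximability of induced matching in bipartite graphs on $n$ vertices (Chalermsook, Laekhanukit, and Nanongkai 2013), since an induced matching between profiles and attributes gives a shattered set. We do not improve that ratio. What is new is that our satisfiable instances have an induced matching covering *almost every profile*, which is what the sharp constant requires.

**Tools:** We use the low-error PCP of Dinur et al. (2011). The list-size argument in Lemma 3 follows the approach of Dinur and Safra (2004) to minimum label cover. The random lists of constraints in Theorem 2 are a disperser construction in the style of Zuckerman (1996).

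## 3 Preliminaries

### Notations

A **design** specifies the test covariates and predictions. It has $M$ distinct profiles on $Q$ attributes, with $n(x)$ records at profile $x$. We consider designs with three properties:

- **(D1)** Every attribute is binary.
- **(D2)** Every predicted probability is $1/2$.
- **(D3)** $n(x)\ge M^3$ for every profile $x$.

These restrictions strengthen the lower bounds, which then apply to any larger class of designs. Under the null hypothesis $H_0$ the predictions are correct, so the outcomes are independent fair bits. We write $\mathbb P_0$ for probability under $H_0$ with the design fixed.

A **rectangle** is a conjunction of literals $X_j=0$ or $X_j=1$. We identify it with the set of profiles that satisfy it. A set $A$ of profiles is **shattered** if each subset of $A$ equals $S\cap A$ for some rectangle $S$.

Let $\phi$ and $\Phi$ be the standard Gaussian density and cdf, let $\bar\Phi=1-\Phi$, and let $G$ be standard Gaussian. Logarithms are natural unless a base is shown. The constant in (1) is
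$$\kappa=\max_{s\ge0}\mathbb E\,(sG-s^2/2)_+=\max_{\tau\ge0}\frac{\phi(\tau)^2}{2\bar\Phi(\tau)}=0.2024\ldots \tag{2}$$
The two expressions arise by maximizing $s\phi(\tau)-s^2\bar\Phi(\tau)/2$ over $\tau$ and $s$ in either order.

### Bias Scan

Let $n(S)$ be the number of records in a set $S$ of profiles, and let $y(S)$ be the number with outcome $1$. Under (D2), the Bias Scan score is
$$F(S)=\sup_{0<q<1}\Big\{y(S)\log q-n(S)\log\frac{1+q}2\Big\},$$
and $F^*$ is its maximum over rectangles. Substituting $q=e^{-2t}$ turns the expression in braces into $t(n(S)-2y(S))-n(S)\log\cosh t$. Hence, for nonempty $S$,
$$F(S)=n(S)\,I\!\left(\Big(1-\frac{2y(S)}{n(S)}\Big)_+\right),\qquad I(u)=\sum_{i\ge1}\frac{u^{2i}}{2i(2i-1)}. \tag{3}$$
Here $I$ is the Chernoff exponent of a fair sign.

## 4 Valid Threshold Rules

Fix $\alpha\in(0,1)$. The **exact critical value** of a design is
$$h^*=\min\{t:\mathbb P_0(F^*>t)\le\alpha\}.$$

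**Definition 1.** A *threshold rule* is a possibly randomized algorithm that reads all test records, including their outcomes, and outputs a number $h$. It is *valid* if $\mathbb P_0(F^*>h)\le\alpha$ for every design with sufficiently large $M$. It is *efficient* if it runs in time polynomial in $Q$ and the number of records.

This definition covers every efficiently certified upper bound on $F^*$. It also covers every auditor that has Type-I error at most $\alpha$ and promises to reject whenever some rectangle scores above an announced level $h$. Theorem 4 of Ravishankar et al. (2023) rests on a promise of this form. Only the announced level needs to be efficiently computable. The search itself may be exhaustive.

## 5 Theoretical Results

**Theorem 1** gives two simple valid rules. **Theorems 2 and 3** construct designs whose null behavior is hard to determine. **Theorem 4** concludes that both rules have optimal leading constants. All proofs are in the Technical Appendix.

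**Theorem 1.** *The following rules are valid:*

*(a) $h=\kappa M+M^{2/3}$;*

*(b) $h=Q\log2+\log(M/\alpha)$.*

Rule (a) has the same leading term as (1). Rule (b) is much smaller when $Q\ll M$. Both use only the dimensions of the design.

Below, a *reduction* is a randomized polynomial-time algorithm whose input is a Boolean formula. Its output has $M\to\infty$ as the formula length grows, and it has the stated properties with probability $1-o(1)$.

**Theorem 2.** *For every $\varepsilon>0$ there is a reduction that outputs $M$ distinct binary profiles such that:*

- *if the formula is satisfiable, some set of $(1-o(1))M$ profiles is shattered;*
- *otherwise, every shattered set has at most $M^\varepsilon$ profiles.*

In the construction, each profile owns some attributes that can remove it from a rectangle. Using one of these attributes commits the rectangle to a fragment of a PCP proof, and each fragment also removes a small random set of other profiles. Fragments of a single correct proof remove few profiles in total. If no correct proof exists, the fragments needed to remove $M^\varepsilon$ profiles individually are so inconsistent that almost nothing remains.

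For independent fair signs $\xi_x$, the empirical Rademacher complexity of the rectangles is
$$\mathcal R=\mathbb E\max_S\frac1M\sum_x\xi_x\,(2\cdot\mathbf 1\{x\in S\}-1)\in[0,1].$$

**Corollary 1.** *For every $\varepsilon\in(0,1/2)$, distinguishing $\mathcal R\ge1-\varepsilon$ from $\mathcal R\le M^{-1/2+\varepsilon}$ is NP-hard under randomized reductions.*

Theorem 2 yields part (a) of the next result, but it uses many attributes. A second construction, with unequal profile counts, gives parts (b) and (c).

**Theorem 3.** *Fix $\varepsilon>0$ and an integer $a\ge1$. For each row below there is a reduction that outputs a design of the stated type, on which the stated bound holds with $\mathbb P_0$-probability $1-o(1)$.*

| | Type of design | Satisfiable formula | Unsatisfiable formula |
|---|---|---|---|
| (a) | all $n(x)$ equal | $F^*\ge(\kappa-\varepsilon)M$ | $F^*\le M^\varepsilon$ |
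| (b) | $Q\le M$ | $F^*\ge(\kappa-\varepsilon)M$ | $F^*\le M^\varepsilon$ |
| (c) | $Q^a\le M\le Q^{a+1}$ | $F^*\ge(\log2-\varepsilon)Q$ | $F^*\le Q^\varepsilon$ |

*The bounds continue to hold, uniformly, when all counts are multiplied by any common positive integer.*

The last sentence shows that the gap persists as the test set grows with the profiles fixed, which is the regime in which (1) was derived.

**Theorem 4.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $h$ be an efficient valid threshold rule, and fix $\varepsilon>0$ and an integer $a\ge1$. There are arbitrarily large designs of each of types (a) and (b) with*
$$h^*\le M^\varepsilon\qquad\text{and}\qquad\mathbb P_0\big(h\le(\kappa-\varepsilon)M\big)\le\alpha+\varepsilon.$$
*There are also arbitrarily large designs of type (c) with*
$$h^*\le Q^\varepsilon\qquad\text{and}\qquad\mathbb P_0\big(h\le(\log2-\varepsilon)Q\big)\le\alpha+\varepsilon.$$

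The term $\alpha$ is necessary, because a valid rule may output $0$ with probability $\alpha$. If $h$ is a deterministic function of the design and $\alpha+\varepsilon<1$, the conclusions read $h>(\kappa-\varepsilon)M$ and $h>(\log2-\varepsilon)Q$.

To interpret this for differential sampling bias, suppose the predictions of $1/2$ result from inflating the true odds by $\Delta>1$ on a subgroup $S^T$. By (3),
$$F(S^T)/n(S^T)\to I\Big(\frac{\Delta-1}{\Delta+1}\Big),$$
which is about $(\log\Delta)^2/8$ for $\Delta$ near $1$. A guarantee based on $F(S^T)>h$ therefore asks for about $8h/(\log\Delta)^2$ records in the subgroup. On the designs of types (a) and (b) in Theorem 4, this is at least of order $M^{1-\varepsilon}$ times what the exact critical value would ask for.

In practice, Bias Scan uses coordinate ascent and is calibrated by randomization. That procedure is a valid test for the score it computes. Its simulated scores, however, need not resemble $F^*$.

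**Corollary 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\varepsilon>0$ and every randomized polynomial-time search that returns a rectangle $\hat S$, there are arbitrarily large designs with*
$$\mathbb P_0\big(F^*\ge(\kappa-\varepsilon)M\big)\ge1-\varepsilon\qquad\text{and}\qquad\mathbb P_0\big(F(\hat S)\le M^\varepsilon\big)\ge1-\varepsilon.$$

## 6 Conclusion

The threshold $0.202M$ can be too large by a factor of nearly $M$. Even so, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient valid rule lowers its constant on all the test sets where this happens. With few attributes, the same is true of $Q\log2$.

These are worst-case statements about guarantees expressed through the scan score. They do not bound the power of unrelated test statistics, and they do not apply when $Q=O(\log M)$, where all rectangles can be enumerated. We leave open the optimal second-order term, and the optimal constant when $Q/M$ tends to a limit in $(0,1)$.

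## Technical Appendix

### A. Proof of Theorem 1 (and associated Lemmas)

**Lemma 1.** *If the rectangles give at most $N$ distinct nonempty sets of profiles, then $\mathbb P_0(F^*>\log N+t)\le e^{-t}$ for all $t\ge0$.*

*Proof.* Fix $S$ and put $u=1-2y(S)/n(S)$. Chernoff's bound gives $\mathbb P_0(u\ge v)\le e^{-n(S)I(v)}$ for $v\in[0,1]$. Since $I$ is increasing, (3) gives $\mathbb P_0(F(S)>z)\le e^{-z}$ for $z\ge0$. Take a union bound. ∎

For a vector $V$ indexed by profiles and a nonempty set $S$, write
$$V_S=\sum_{x\in S}\sqrt{n(x)/n(S)}\;V_x.$$
The coefficients form a unit vector, so $|V_S|\le\|V\|_2$.

**Lemma 2.** *Under $H_0$, the outcomes can be coupled with independent standard Gaussians $(G_x)$ so that*
$$\max_{S\ne\emptyset}\big|F(S)-\tfrac12(G_S)_+^2\big|=O_P(1),$$
*uniformly over designs. The maximum is over all nonempty sets of profiles.*

*Proof.* Put $Z_x=(n(x)-2y(x))/\sqrt{n(x)}$. Then $\mathbb E\|Z\|_2^2=M$ and $1-2y(S)/n(S)=Z_S/\sqrt{n(S)}$. On $[0,1]$ we have $0\le I(u)-u^2/2\le u^4$. By (3) and (D3),
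$$0\le F(S)-\tfrac12(Z_S)_+^2\le\|Z\|_2^4/M^3=O_P(1/M).$$

A standardized sum of $n$ fair signs is within Wasserstein-1 distance $n^{-1/2}$ of a standard Gaussian (Goldstein 2010). Couple each coordinate accordingly, independently of the others. Then $\mathbb E\|Z-G\|_2\le\mathbb E\|Z-G\|_1\le M^{-1/2}$. For all $S$ at once,
$$\big|(Z_S)_+^2-(G_S)_+^2\big|\le\|Z-G\|_2\,(\|Z\|_2+\|G\|_2)=O_P(1).\qquad∎$$

**Proof of Theorem 1.** For (b), a nonempty rectangle is determined by one of its profiles and the set of attributes it constrains. Apply Lemma 1 with $N=M2^Q$.

For (a), let $f(s,g)=(sg-s^2/2)_+$ for $s\ge0$. For every nonempty $S$,
$$\tfrac12(G_S)_+^2=\sup_{t\ge0}\sum_{x\in S}\Big(t\sqrt{n(x)}\,G_x-\frac{t^2n(x)}2\Big)\le\sup_{t\ge0}\sum_xf\big(t\sqrt{n(x)},G_x\big).$$
Let $\lambda=2\sqrt{\log M}$ and $G'_x=\min(G_x,\lambda)$. With probability at least $1-1/M$ we have $G'=G$. For $g\le\lambda$, the function $f(\cdot,g)$ is $\lambda$-Lipschitz, takes values in $[0,\lambda^2/2]$, and vanishes for $s\ge2\lambda$.

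Let $s_x(t)$ be $\min(t\sqrt{n(x)},2\lambda)$ rounded down to a multiple of $1/M$. Replacing $t\sqrt{n(x)}$ by $s_x(t)$ changes $\sum_xf(\cdot,G'_x)$ by at most $\lambda$. Each $s_x(t)$ is nondecreasing in $t$, so the vector $(s_x(t))_x$ takes at most $2\lambda M^2+1$ values.

For each of these vectors, $\sum_xf(s_x,G'_x)$ has mean at most $\kappa M$ by (2). By Hoeffding's inequality, it exceeds $\kappa M+M^{2/3}/2$ with probability at most $\exp(-2M^{1/3}/\lambda^4)$. A union bound and Lemma 2 give $\mathbb P_0(F^*>\kappa M+M^{2/3})\to0$, uniformly over designs. ∎

### B. The Step Shared by Both Reductions

We use the following theorem of Dinur et al. (2011). It is restated as Theorem 1.5 by Dinur, Harsha, and Kindler (2015).

> Satisfiability for formulas of length $\nu$ has a PCP verifier with $O(\log\nu)$ random bits, $O(1)$ queries, an alphabet of size $2^{O(\sqrt{\log\nu})}$, perfect completeness, and soundness error $2^{-\sqrt{\log_2\nu}}$.

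Let $k$ bound the number of queries, and put $\delta=2^{-\lfloor\sqrt{\log_2\nu}/(4k)\rfloor}$. List the verifier's tests, repeating them equally often if necessary. This gives $m$ constraints, where $\nu\le m\le\nu^{O(1)}$, each on between $1$ and $k$ variables over an alphabet $\Sigma$. We discard unused variables. The system has the following properties.

- $\log(1/\delta)=\Theta(\sqrt{\log m})$ and $\log|\Sigma|=O(\sqrt{\log m})$.
- If the formula is satisfiable, some assignment satisfies all the constraints.
- Otherwise, no assignment satisfies more than a fraction $\delta^{4k}$ of them.

A **label** is a pair $(v,\sigma)$ consisting of a variable and a value. A **key** is a constraint together with a satisfying assignment to its variables, so it contains at most $k$ labels. Set
$$K=m^2,\qquad L=m^{\lceil5/\varepsilon\rceil},$$
so that $m^5\le L^\varepsilon$. We take $m$ large throughout. There are then at most $km|\Sigma|\le K$ labels and at most $m|\Sigma|^k\le K$ keys.

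Let $\pi(v)$ be the number of constraints containing $v$, divided by $km$. Thus $\sum_v\pi(v)\le1$. Draw independent sets of labels $T_1,\dots,T_L$, where each set includes each label $(v,\sigma)$ independently with probability $\delta\pi(v)$. A key **hits** an index $\ell$ if it contains a label of $T_\ell$. A set of keys **misses** $\ell$ if none of its members hits $\ell$.

**Lemma 3.** *The following hold with probability $1-o(1)$.*

*(i) If the formula is satisfiable, some set $J^*$ with one key for each constraint misses at least $(1-\sqrt\delta)L$ indices.*

*(ii) If it is unsatisfiable, every set of keys that involves at least $\delta m$ constraints misses fewer than $K$ indices.*

*Proof.* (i) Let $J^*$ consist of the keys that agree with a fixed satisfying assignment. They contain one label per variable, so a given index is hit with probability at most $\sum_v\delta\pi(v)\le\delta$. Apply Markov's inequality.

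(ii) Fix a set $J$ of keys involving at least $\delta m$ constraints. Let $r_v$ be the number of values that these keys give to $v$, and put
$$W=\sum_v\pi(v)r_v=\frac1{km}\sum_c\sum_{v\in c}r_v.$$
By Markov's inequality, at most $\delta m/2$ constraints $c$ have $\sum_{v\in c}r_v>2kW/\delta$. So at least $\delta m/2$ constraints have a key in $J$ and satisfy $1\le r_v\le2kW/\delta$ at each of their variables.

Give each variable a uniformly random one of its $r_v$ values, or an arbitrary value if $r_v=0$. Each of those constraints is then satisfied with probability at least $(\delta/(2kW))^k$. Soundness gives
$$\frac\delta2\Big(\frac{\delta}{2kW}\Big)^k\le\delta^{4k}.$$
Since $(\delta/2)^{1/k}\ge\delta/2$, it follows that $W\ge1/(4k\delta^2)$.

Thus $J$ misses a given index with probability at most $e^{-\delta W}\le e^{-1/(4k\delta)}$. A union bound over $J$ and over sets of $K$ indices bounds the failure probability by
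$$\big(2L\,e^{-1/(4k\delta)}\big)^K.$$
This tends to zero, because $1/\delta=2^{\Omega(\sqrt{\log m})}$ while $\log L=O(\log m)$. ∎

### C. Proofs of Theorem 2 and Corollary 1

**Construction.** Let $M=L$, and index the profiles by $x\in\{1,\dots,L\}$. Put
$$d=\big\lceil\log(4L)/\log(1/\delta)\big\rceil=O(\sqrt{\log m}),$$
so that $L\delta^d\le1/4$. Give each $x$ an independent list of $d$ constraints, drawn independently and uniformly.

For each $x$, and each choice of one key for every entry of its list, create an attribute $f$ **owned** by $x$. Its value at profile $x'$ is
$$f(x')=1\iff x'=x\ \text{ or one of the }d\text{ keys of }f\text{ hits }x'.$$
There are at most $L|\Sigma|^{kd}=m^{O(1)}$ such attributes. Add $\lceil\log_2M\rceil$ identifier attributes to make the profiles distinct.

With probability $1-o(1)$, the conclusions of Lemma 3 hold together with two further properties.

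- **(P1)** The lists of any $K$ profiles together contain at least $\delta m$ constraints.
- **(P2)** No set of $d$ labels is contained in $K$ of the sets $T_x$.

For (P1), a list falls inside a fixed set of fewer than $\delta m$ constraints with probability at most $\delta^d$. So (P1) fails with probability at most $2^mL^K\delta^{dK}\le2^m4^{-K}$. For (P2), a fixed set of $d$ labels lies in $T_x$ with probability at most $\delta^d$. So (P2) fails with probability at most $2^KL^K\delta^{dK}\le2^{-K}$.

**Satisfiable case.** Let $A$ be the set of profiles missed by $J^*$, so that $|A|\ge(1-\sqrt\delta)M$. Each $x\in A$ owns an attribute $f_x$ whose keys all belong to $J^*$. On $A$, this attribute equals $1$ only at $x$. Given $A'\subseteq A$, require $f_x=0$ for every $x\in A\setminus A'$. The resulting rectangle meets $A$ in exactly $A'$. Hence $A$ is shattered.

**Unsatisfiable case.** Let $A$ be shattered. For each $x\in A$, some rectangle meets $A$ in $A\setminus\{x\}$. Choose one of its literals that is false at $x$. This literal is true on the rest of $A$, so different profiles receive different literals. We divide $A$ into four classes according to the chosen literal.

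1. *The literal concerns an identifier.* There are at most $2\lceil\log_2M\rceil$ such profiles.

2. *The literal is $f=0$, and a key of $f$ hits $x$.* That key hits no other member of $A$, so it determines $x$. There are at most $K$ such profiles.

3. *The literal is $f=0$, and no key of $f$ hits $x$.* Since $f(x)=1$, the owner of $f$ is $x$. The keys of $f$ miss all of $A$. Suppose there were $K$ such profiles, and pool the keys of their attributes. By (P1) the pooled keys involve at least $\delta m$ constraints, yet they miss these $K$ profiles. This contradicts Lemma 3(ii), so the class has fewer than $K$ members.

4. *The literal is $f=1$.* We claim that this class, $A_0$, has fewer than $K(2kd)^d$ members.

Suppose the claim is false. We construct sets $A_0\supseteq A_1\supseteq\dots\supseteq A_d$ and distinct labels $p_1,\dots,p_d$ such that
$$|A_i|\ge K(2kd)^{d-i}\qquad\text{and}\qquad p_1,\dots,p_i\in T_x\ \text{ for all }x\in A_i.$$

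Given $A_i$ with $i<d$, take any $x\in A_i$, with chosen literal $f=1$. Let $U$ be the set of labels in the keys of $f$, so that $|U|\le kd$. Since $f(x)=0$, the set $U$ is disjoint from $T_x$ and contains none of $p_1,\dots,p_i$. Every $x'\in A_i$ other than $x$ and the owner of $f$ has $T_{x'}\cap U\ne\emptyset$. Some label $p_{i+1}\in U$ therefore lies in $T_{x'}$ for at least
$$\frac{|A_i|-2}{kd}\ge\frac{|A_i|}{2kd}$$
members $x'$ of $A_i$. These members form $A_{i+1}$. The final set $A_d$ contradicts (P2), which proves the claim.

Since $(2kd)^d=\exp(O(\sqrt{\log m}\,\log\log m))=m^{o(1)}$, the four classes give
$$|A|\le m^3\le M^\varepsilon.$$
This proves Theorem 2. ∎

In the unsatisfiable case, the Sauer–Shelah lemma bounds the number $N$ of distinct sets of profiles given by rectangles:
$$\log N\le m^3\log(M+1). \tag{4}$$

**Proof of Corollary 1.** In the satisfiable case, a rectangle can match any signs on $A$, so $\mathcal R\ge1-2\sqrt\delta$. In the unsatisfiable case, the standard bound on a maximum of $N$ sub-Gaussian variables gives $\mathcal R\le\sqrt{2\log N/M}$. By (4), this is at most $M^{-1/2+\varepsilon}$. ∎

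### D. Proof of Theorem 3

Let $\tau$ attain the second maximum in (2). Multiplying all counts by a common integer preserves (D3) and leaves every $G_S$ unchanged. The arguments below therefore also prove the last sentence of the theorem.

**Part (a).** Use the profiles of Theorem 2 with $n(x)=M^3$. In the unsatisfiable case, Lemma 1 and (4) give $F^*\le m^4\le M^\varepsilon$ with probability $1-o(1)$.

In the satisfiable case, let $S_0=\{x:G_x>\tau\}$. By the law of large numbers,
$$|S_0|=(\bar\Phi(\tau)+o_P(1))M,\qquad\sum_{x\in S_0}G_x=(\phi(\tau)+o_P(1))M.$$
Some rectangle $S$ agrees with $S_0$ on the shattered set, and so differs from it in at most $\sqrt\delta M$ profiles. By Cauchy–Schwarz, the sums of $G_x$ over $S$ and $S_0$ differ by at most $\delta^{1/4}\sqrt M\,\|G\|_2=o_P(M)$. Hence $\frac12(G_S)_+^2=(\kappa+o_P(1))M$. Lemma 2 completes part (a).

**Construction for parts (b) and (c).** Fix a constant $b$ and a set $\Pi$ of nonzero patterns in $\{0,1\}^b$, and let $R\le m^{O(1)}$ be an integer. We choose all three below. Attach $m^2$ **blocks** to each index $\ell\le L$, for a total of $B=Lm^2$ blocks.

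There is one **key attribute** for each key. Each block has $b$ **block attributes** of its own. There are also $\lceil\log_2(R+1)\rceil$ **padding attributes**. The profiles are listed below, with every unspecified attribute equal to $0$.

- For each block and each pattern in $\Pi$ there is an **ordinary profile**. It carries the pattern on the attributes of that block. It equals $1$ on the keys that hit the block's index.
- For each index $\ell$ and constraint $c$ there is a **guard** $g_{\ell,c}$. It equals $1$ on the keys that hit $\ell$ and on all keys of $c$. Identical guards are merged.
- There are $R$ additional guards. They equal $1$ on all keys and carry distinct nonzero strings on the padding attributes.

Each ordinary profile has $M^3$ records and each guard has $M^5$ records. The design has polynomial size. Moreover, $Q=(1+o(1))bB$ and $\min(M,Q)\ge L$.

**Unsatisfiable case.** Let $S$ be a nonempty rectangle. We first show that if $S$ contains no guard, then
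$$|S|\le|\Pi|\,m^4. \tag{5}$$

If $S$ requires some block attribute to equal $1$, then it lies within one block and (5) holds. Otherwise, all its literals on block attributes require $0$. The same is true of its literals on padding attributes, because $S$ contains an ordinary profile. Let $\ell$ be the index of that profile's block, and let $J$ be the set of keys that $S$ requires to equal $0$.

Suppose $J$ contains no key of some constraint $c$. On the key attributes, $g_{\ell,c}$ is obtained from the ordinary profile by setting the keys of $c$ to $1$, and this violates no literal of $S$. The guard also satisfies all the other literals. So $g_{\ell,c}\in S$, a contradiction. Thus $J$ involves every constraint, and by Lemma 3(ii) it misses fewer than $K$ indices. Only profiles attached to these indices can belong to $S$, and each index has $|\Pi|m^2$ ordinary profiles. This proves (5).

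Now suppose that the set $S'$ of guards in $S$ is nonempty. All guards vanish on the block attributes, so $S'$ is determined by the literals on the key and padding attributes. There are at most $3^{2K}$ possibilities for $S'$. Since $n(S)\ge M^5$, each ordinary profile has coefficient at most $1/M$ in $G_S$. Therefore
$$G_S\le(G_{S'})_++\frac1M\sum_x|G_x|.$$
The last term is at most $1$ with probability $1-o(1)$.

Consider the fixed family consisting of all possible sets $S'$ and all nonempty sets of profiles satisfying (5). Its size is at most
$$N=3^{2K}+(M+1)^{|\Pi|m^4},\qquad\text{so}\qquad\log N=O(m^4\log m).$$
For each member $T$ of the family, $G_T$ is standard Gaussian. With probability at least $1-1/N$, all of these variables are at most $2\sqrt{\log N}$. So with probability $1-o(1)$, every nonempty rectangle has $G_S\le1+2\sqrt{\log N}$. By Lemma 2, with probability $1-o(1)$,
$$F^*\le m^5\le\min(M,Q)^\varepsilon.$$

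**Satisfiable case.** Require all keys of $J^*$ to equal $0$. This excludes every guard. It retains exactly the ordinary profiles in the blocks whose indices are missed by $J^*$. Call these blocks *live*. By Lemma 3(i), there are $B'\ge(1-\sqrt\delta)B$ of them. Requiring a block attribute to equal $0$ affects no profile outside that block.

*For part (b),* take $b=1$, $\Pi=\{1\}$ and $R=2K$. Then
$$Q\le B+2K\le M\le B+Lm+2K=(1+o(1))B.$$
Each live block has one profile, which can be excluded separately. So the live profiles with $G_x>\tau$ form a rectangle $S$. The law of large numbers gives $\frac12(G_S)_+^2=(\kappa+o_P(1))M$, and Lemma 2 applies.

*For part (c),* take $b$ even, let $\Pi$ consist of all patterns with exactly $b/2$ ones, and take $R=(2bB)^a$. Then $Q^a\le M\le Q^{a+1}$ for large $m$.

In each live block, select the profile with the largest $G_x$, and require $0$ at the block attributes where its pattern is $0$. Every other pattern in $\Pi$ has a $1$ in one of these positions. The resulting rectangle $S$ therefore contains exactly the selected profiles.

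Let $\mu_b$ be the expected maximum of $\binom b{b/2}$ independent standard Gaussians. By the law of large numbers,
$$\tfrac12(G_S)_+^2=(1+o_P(1))\,\frac{B'\mu_b^2}2=\Big(\frac{\mu_b^2}{2b}+o_P(1)\Big)Q.$$
As $b\to\infty$, we have $\mu_b^2\sim2\log\binom b{b/2}\sim2b\log2$. Choose the constant $b$ so that $\mu_b^2/(2b)>\log2-\varepsilon/2$, and apply Lemma 2. ∎

### E. Proofs of Theorem 4 and Corollary 2

We apply Theorem 3 with $\varepsilon/2$ in place of $\varepsilon$. The resulting slack allows all numerical comparisons below to be made with finite precision.

**Proof of Theorem 4.** Suppose the claim fails for type (a) or type (b). Then every sufficiently large design of that type with $h^*\le M^\varepsilon$ satisfies
$$\mathbb P_0\big(h\le(\kappa-\varepsilon)M\big)>\alpha+\varepsilon.$$

Given a formula, run the corresponding reduction and draw fair outcomes for the records. Compute $h$, and answer "unsatisfiable" if $h\le(\kappa-\varepsilon)M$. All of this takes polynomial time.

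If the formula is unsatisfiable, the design has $h^*\le M^\varepsilon$ with probability $1-o(1)$. So this answer is given with probability at least $\alpha+\varepsilon-o(1)$.

If the formula is satisfiable, this answer requires either $F^*>h$ or $F^*\le(\kappa-\varepsilon)M$. By validity and Theorem 3, it is given with probability at most $\alpha+o(1)$.

Independent repetitions separate the two cases, so $\mathrm{NP}\subseteq\mathrm{BPP}$, contrary to assumption. For type (c), replace $M$ by $Q$ and $\kappa$ by $\log2$ in the same argument. ∎

**Proof of Corollary 2.** Suppose the claim fails for some search. Then $\mathbb P_0(F(\hat S)>M^\varepsilon)>\varepsilon$ on every sufficiently large design that satisfies the first inequality of the corollary. Run the search on the output of reduction (a), with fair outcomes.

For a satisfiable formula, the search returns a score above $M^\varepsilon$ with probability at least $\varepsilon-o(1)$. For an unsatisfiable formula, it does so with probability $o(1)$, because $F(\hat S)\le F^*$. Repetition again gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
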